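# Total Completion Time on Uniform Machines with a Fixed Number of Incompatible Parts: Strong NP-Hardness and an EPTAS That Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $Q|G=\textit{complete } k\textit{-partite}|\sum C_j$, in which the jobs form $k$ parts and every uniform machine may process jobs of one part only. A single part is scheduled optimally by sorting, so the only decision is how to divide the machines. Pikies, Turowski and Kubale gave a 4-approximation algorithm for fixed $k$. We ask whether the division is hard even for two *identical* parts, and how the time needed to find it grows with the required accuracy.

We prove that the problem is strongly NP-hard for $k=2$, even if each part consists of jobs of lengths $1,2,\ldots,\nu$. For such instances it is NP-complete to decide whether the incompatibility increases the optimum at all. For every fixed $k$ we give a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{O(1/\sqrt\epsilon)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis (ETH) this cannot be improved to $2^{O(\epsilon^{-1/2+\delta})}$ times a polynomial for any $\delta>0$, even for two identical parts.

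**Index Terms:** job scheduling, uniform machines, total completion time, incompatibility graph, approximation schemes, NP-hardness, Exponential Time Hypothesis

## I. Introduction

### A. An example application

A laboratory has to test a collection of samples for two pathogens. Each sample is tested once for each pathogen, and the work needed depends only on the sample. The laboratory owns analysers of different speeds. An analyser loaded with the reagent for one pathogen cannot be used for the other. The goal is to minimize the average time until a result is reported.

The tests form two identical lists of jobs, and each analyser has to be given to one list. Once this is done, a classical sorting rule completes the schedule. The manager may therefore ask two questions. Can the analysers be divided so that the separation costs nothing? If the best division is hard to find, how long does it take to get within a factor $1+\epsilon$ of it?

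### B. Notation and the problem description

There are $n$ jobs with positive integer processing requirements, also called lengths, and a set $M$ of $m$ machines. Machine $i$ has a rational speed $s_i>0$, and we call $u_i=1/s_i$ its *period*. A job of length $p$ takes time $pu_i$ on it. The jobs are divided into nonempty parts $J_1,\ldots,J_k$, where $k\le m$, and no machine may process jobs from two parts. We minimize the total completion time $\sum C_j$. We write $\mathrm{OPT}$ for the optimum, $\mathrm{OPT}_0$ for the optimum when the incompatibility is ignored, and $|I|$ for the input size.

A job that is $l$-th from the end on machine $i$ contributes its length times $lu_i$ to $\sum C_j$. We call the pair $(i,l)$ a *slot* in *layer* $l$, with *value* $lu_i$. For nonempty $A\subseteq M$ we define:

- $N_A(t)$, the number of slots of $A$ with value at most $t$;
- $U_A(j)$, the sum of the $j$ smallest slot values of $A$, with $U_A(0)=0$.

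It is optimal to put the $j$-th longest job in the $j$-th smallest slot [3]. Let a part have lengths $p_1\ge\cdots\ge p_\nu$, and put $w_j=p_j-p_{j+1}\ge0$, where $p_{\nu+1}=0$. By summation by parts, its optimal cost on $A$ is $\sum_j w_jU_A(j)$. Writing $w_{a,j}$ for these numbers in part $J_a$, we get

$$\mathrm{OPT}=\min_{(A_1,\ldots,A_k)}\ \sum_{a=1}^k\sum_{j=1}^{|J_a|}w_{a,j}\,U_{A_a}(j).\tag{1}$$

The minimum is over partitions of $M$ into nonempty sets, since an additional machine never hurts. For two identical parts with common numbers $w_j$, every length occurs twice in the merged list, so

$$\mathrm{OPT}_0=\sum_j w_j\,U_M(2j).\tag{2}$$

We write $|\varphi|$ for the number of clauses of a formula $\varphi$. By the sparsification lemma, ETH implies that 3-SAT cannot be solved in time $2^{o(|\varphi|)}$ [14].

### C. An overview of previous work

Scheduling with an incompatibility graph goes back to Bodlaender, Jansen and Woeginger [2]. For the makespan on uniform machines, Mallek et al. [4] studied complete bipartite graphs with unit jobs. Pikies and Furmańczyk [5] showed that general bipartite graphs admit no $O(n^{1/2-\epsilon})$-approximation unless $\mathsf P=\mathsf{NP}$. Jansen et al. [6] studied $\sum C_j$ for disjoint cliques.

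The closest work is that of Pikies, Turowski and Kubale [1] on complete multipartite graphs. For $\sum C_j$ they proved the following.

- On identical machines a greedy division is optimal.
- On uniform machines with unit jobs, the problem is strongly NP-hard if $k$ is part of the input, and polynomial if $k$ is fixed.
- On uniform machines with arbitrary jobs and fixed $k$, there is a 4-approximation algorithm based on linear programming.

In the arXiv version of [1], the statement of the exact algorithm (Theorem 4) omits the condition $p_j=1$. Its proof and the introduction there concern unit jobs, so it does not conflict with our results. For arbitrary jobs and fixed $k$ we know of no published hardness result and no published ratio below 4.

The best possible dependence on $\epsilon$ has been studied for other scheduling problems. Under ETH, $P||C_{max}$ has no scheme with time $2^{O(\epsilon^{-1+\delta})}+|I|^{O(1)}$ [7]. For $\ell_q$-norm load balancing on identical machines the right power of $1/\epsilon$ is $1/2$ [8]. In those problems the difficulty lies in packing the jobs, which here is solved by sorting.

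We prove three results.

1. The problem is strongly NP-hard for two parts that both have lengths $1,\ldots,\nu$ (Theorem 1).
2. It has a deterministic $(1+\epsilon)$-approximation algorithm with time $2^{O(k/\sqrt\epsilon)}\,m^k\,|I|^{O(1)}$, which is an EPTAS for fixed $k$ (Theorem 2).
3. For every fixed $k\ge2$ there is no FPTAS unless $\mathsf P=\mathsf{NP}$, and the power $1/2$ is optimal under ETH (Theorem 3).

Like the algorithm of [1], our scheme guesses the fastest machine of each part and solves a linear program over slots. We round by the method of Shmoys and Tardos [10], in the randomized form that Feng and Li [11] used for Nash social welfare. The new ingredients are a short description of the fast machines of a part and an error bound for it. Using a near-linear PCP to bound the dependence on $\epsilon$ is an idea of Marx [9]. Encoding incidences by common prime factors is familiar from periodic scheduling [16].

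## II. Two identical parts

By (1) and (2), the cost of separating two identical parts depends on how evenly the small slots are divided.

**Lemma 1.** *Let $(A,B)$ be a partition of $M$ into nonempty sets. Then $U_A(j)+U_B(j)\ge U_M(2j)$ for all $j$. Suppose that $N_M(\theta)=2j$ and no slot value lies in $(\theta-\eta,\theta+\eta)$, where $\eta>0$. If $N_A(\theta)=N_B(\theta)$, then equality holds. Otherwise the two sides differ by at least $2\eta$.*

*Proof.* The $j$ smallest slots of $A$ and the $j$ smallest slots of $B$ form a set of $2j$ slots of $M$, which gives the inequality. If $N_A(\theta)=N_B(\theta)$, this is the set of all slots below $\theta$. Otherwise it contains a slot of value at least $\theta+\eta$ and misses one of value at most $\theta-\eta$. Exchanging these two lowers the sum by at least $2\eta$. ∎

We use such balance conditions to simulate equations. A *balance system* consists of a set $V$ of variables and a family of subsets of $V$ of size 2 or 6, called *equations*. An assignment $\sigma:V\to\{-1,1\}$ satisfies an equation $e$ if $\sum_{v\in e}\sigma(v)=0$. The system is *sparse* if any two equations share at most one variable, and each variable lies in at least one and at most $d_0$ equations. Here $d_0$ is an absolute constant, fixed by the next proof.

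**Lemma 2.** *There are a constant $\gamma>0$ and a polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into a sparse balance system with at most $|\varphi|\log^{O(1)}|\varphi|$ equations. If $\varphi$ is satisfiable, then so is the system. Otherwise every assignment violates at least a $\gamma$ fraction of the equations.*

*Proof.* We use Dinur's near-linear PCP theorem [12] in the following form. In polynomial time one can construct a formula $\psi$ with $|\varphi|\log^{O(1)}|\varphi|$ clauses of three literals each. It is satisfiable if $\varphi$ is. Otherwise every assignment falsifies at least $\gamma_0|\psi|$ clauses, where $\gamma_0>0$ is a constant.

Add a variable $z$, which will stand for "false". For each clause create an equation on six new variables. Three of them are *occurrences* of the variables of the clause, the fourth is an occurrence of $z$, and the last two are free. The free variables can be set to satisfy the equation exactly when the four occurrences are not all equal. An occurrence has *sign* $-1$ if it represents a negated literal, and sign $1$ otherwise.

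Next we apply the expander construction of Papadimitriou and Yannakakis [13]. On the occurrences of each variable, including $z$, take a multigraph of bounded degree in which every set $S$ of at most half of the vertices has at least $|S|$ outgoing edges. Such multigraphs can be built in polynomial time for every number of vertices. Replace every edge by a path of equations of size 2 through new variables. The path has two equations if the signs of its ends agree, and three otherwise. The resulting system is sparse and has $O(|\psi|)$ equations.

Suppose that $\psi$ is satisfiable. Write $1$ for true and $-1$ for false, and set $z=-1$. Give each occurrence the value of its variable times its sign. This extends to a solution of the system.

Now take any assignment $\sigma$. Call the value of an occurrence times its sign its *vote*, and give each variable the majority vote of its occurrences. Negating $\sigma$ if necessary, we may assume that $z=-1$. A path between two different votes contains a violated equation. By expansion, the number of outvoted occurrences is therefore at most the number of violated equations of size 2.

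If the majority assignment falsifies a clause, then either its equation contains an outvoted occurrence, or all four occurrences equal $-1$ and the equation is violated. So if $\varphi$ is unsatisfiable, $\sigma$ violates at least $\gamma_0|\psi|$ equations. ∎

The gap and the size bound will be needed only in Section IV.

**Theorem 1.** *$Q|G=\textit{complete 2-partite}|\sum C_j$ is strongly NP-hard. More precisely, it is NP-complete to decide whether $\mathrm{OPT}=\mathrm{OPT}_0$, even if the speeds are polynomially bounded integers and each part consists of $\nu$ jobs of lengths $1,2,\ldots,\nu$.*

*Proof.* Membership in NP follows from (1) and (2). Take a sparse balance system and assign the first few primes to its equations, a different prime $\pi_e$ to each. Put

$$g_v=\prod_{e\ni v}\pi_e,\qquad \Lambda=\max_v g_v^2,\qquad \nu=\sum_v(g_v-1).$$

These numbers are polynomially bounded, because $g_v$ has at most $d_0$ factors. For each variable $v$ create a machine $v^+$ of speed $(\Lambda+1)g_v$ and a machine $v^-$ of speed $\Lambda g_v$. Both parts have lengths $1,\ldots,\nu$, so all $w_j$ equal 1. Thus $\mathrm{OPT}=\mathrm{OPT}_0$ if and only if some partition $(A,B)$ satisfies

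$$U_A(j)+U_B(j)=U_M(2j)\qquad\text{for all } j\le\nu.\tag{3}$$

Multiply all slot values by $\Lambda$. For a fraction $\tau$ of the form $l/g_v$, let $V_\tau$ be the set of all variables $v'$ for which $\tau g_{v'}$ is an integer. The *block* of $\tau$ has two halves. The first consists of one slot of value $\tau\Lambda/(\Lambda+1)$ on each $v^+$ with $v\in V_\tau$. The second consists of one slot of value $\tau$ on each $v^-$ with $v\in V_\tau$.

Distinct fractions differ by at least $1/\Lambda$, while for $\tau\le1$ the two halves are less than $1/\Lambda$ apart. Hence the blocks with $\tau<1$ follow one another without overlapping, and they contain exactly the $2\nu$ smallest slots.

The reduced denominator of such a $\tau$ is squarefree and greater than 1. If it is a prime $\pi_e$, then $V_\tau=e$. Otherwise $|V_\tau|=1$, since two equations share at most one variable.

Suppose that $\sigma$ solves the system. Put $v^+$ in $A$ if $\sigma(v)=1$ and in $B$ otherwise, and put $v^-$ in the other set. A block with $|V_\tau|=1$ has one slot in each set. In a block with $V_\tau=e$, each half consists of slots of equal value, evenly divided between $A$ and $B$. So the $2\nu$ smallest slots can be listed in nondecreasing order in such a way that the first $2j$ of them contain $j$ slots of each set, for every $j$. This gives (3).

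Conversely, suppose that (3) holds, and let $\sigma(v)=1$ exactly when $v^+\in A$. For an equation $e$, consider the block of $1/\pi_e$. Choose $\theta$ just before this block and $\theta'$ strictly between its halves. Both $N_M(\theta)$ and $N_M(\theta')=N_M(\theta)+|e|$ are even and at most $2\nu$. By Lemma 1, $N_A=N_B$ at both points. Hence exactly half of the machines $v^+$ with $v\in e$ lie in $A$, and $\sigma$ satisfies $e$. ∎

**Example.** Take the equations $\{a,b\}$ and $\{b,c\}$ with primes 2 and 3. Then $(g_a,g_b,g_c)=(2,6,3)$ and $\nu=8$. The blocks are as follows.

| $\tau$ | $1/6$ | $1/3$ | $1/2$ | $2/3$ | $5/6$ |
|---|---|---|---|---|---|
| $V_\tau$ | $\{b\}$ | $\{b,c\}$ | $\{a,b\}$ | $\{b,c\}$ | $\{b\}$ |

The partition $A=\{a^+,b^-,c^+\}$, $B=\{a^-,b^+,c^-\}$ attains $\mathrm{OPT}_0$.

## III. An EPTAS for a fixed number of parts

Let $0<\epsilon\le1$, and let $K=2^\kappa$ be the least power of two with $K^2\ge256/\epsilon$. Number the machines so that $u_1\le\cdots\le u_m$. Algorithm 1 gives an overview, and its terms are defined below.

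> **Algorithm 1.** An approximation scheme for $Q|G=\textit{complete }k\textit{-partite}|\sum C_j$.
>
> 1. For every way to choose a candidate profile for each part (Lemma 4):
>    1. Solve the linear program (5). If it is infeasible, go to the next choice.
>    2. Cut the fractional set of each part into groups, and decompose the resulting fractional matching into matchings.
>    3. For each matching, schedule every part optimally on the machines matched to its groups.
> 2. Return the best schedule found.

### A. Basic definitions

A *fractional set* is a nonzero vector $x\in[0,1]^M$. For real $j\ge0$, a *selection of size $j$* from $x$ gives each slot $(i,l)$ a mass $y_{i,l}\in[0,x_i]$, so that the masses sum to $j$. Its cost is $\sum_{i,l}lu_iy_{i,l}$.

Let $U_x(j)$ be the least cost of such a selection. It is attained by the *greedy selection*, which fills the slots in order of value and breaks ties by machine number. We identify a set with its indicator vector. For integer $j$ this agrees with the earlier definition of $U_A(j)$.

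**Lemma 3.** *Let $j>0$, and let $T$ be the largest slot value used by the greedy selection of size $j$. Then $jT\le2U_x(j)$. Moreover, for $0\le\lambda<1/2$,*

$$U_x(j)\le \frac{U_x((1-\lambda)j)}{1-2\lambda}.$$

*Proof.* All slots of value below $T$ are full. On machine $i$ their values are $u_i,2u_i,\ldots,cu_i$ for some $c$ with $(c+1)u_i\ge T$, so their mean is at least $T/2$. The remaining selected mass has value $T$. This proves the first claim. The second follows from $U_x(j)-U_x((1-\lambda)j)\le\lambda jT\le2\lambda U_x(j)$. ∎

### B. Profiles

Let a nonempty set $A$ have periods $\bar u_1\le\bar u_2\le\cdots$, and put

$$\rho_r=\sum_{r'\le r}\frac{\bar u_r}{\bar u_{r'}}.$$

Thus $1/\rho_r$ is the share of the $r$-th machine in the total speed of the first $r$ machines. Directly from the definition,

$$\rho_1=1,\qquad \rho_{r+1}\ge\rho_r+1,\qquad \bar u_{r'}/\bar u_r\le\rho_{r'}/\rho_r\quad\text{for } r\le r'.$$

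Let $1,\ldots,R$ be the indices with $\rho_r<K^2$. The *level* of such an index is $h(r)=\lfloor\log_2\rho_r\rfloor<2\kappa$. We record the periods of level $h$ with relative precision $1/b_h$, where

$$b_h=\left\lceil 2^{\,2\kappa-h+|h-\kappa|/2}\right\rceil .$$

Precisely, for $r\le R$ of level $h$, let $g_r\ge0$ be the integer for which

$$\alpha_r:=\bar u_1(1+1/b_h)^{g_r}\ \le\ \bar u_r\ <\ \beta_r:=\alpha_r(1+1/b_h).$$

Note that $\beta_r\le2\alpha_r$. The *profile* of $A$ consists of $\bar u_1$ and the pairs $(h(r),g_r)$ for $r\le R$. It determines all $\alpha_r$ and $\beta_r$, and also the number $\alpha_*$ defined by

$$\alpha_*\sum_{r\le R}\frac1{\alpha_r}=K^2-1.$$

A fractional set $x$ *fits* the profile if

$$\sum_{i:\,u_i<\alpha_r}x_i\le r-1\ \text{ and }\sum_{i:\,u_i\le\beta_r}x_i\ge r\ \text{ for all } r\le R,\qquad \sum_{i:\,u_i<\alpha_*}x_i\le R.\tag{4}$$

**Lemma 4.** *Every nonempty set fits its own profile. One can enumerate a family of $m\cdot2^{O(K)}$ candidate profiles that contains the profile of every nonempty subset of $M$.*

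*Proof.* The first two conditions of (4) are immediate, and so is the third if $|A|=R$. If $|A|>R$, then $K^2\le\rho_{R+1}\le1+\bar u_{R+1}\sum_{r\le R}1/\alpha_r$. Hence $\bar u_{R+1}\ge\alpha_*$, which gives the third condition.

There are at most $m$ choices of $\bar u_1$. Level $h$ consists of at most $2^h$ consecutive indices, on which $g_r$ is nondecreasing. Their periods are below $2^{h+1}\bar u_1$ and differ by a factor less than 2. Since $(1+1/b_h)^{b_h}\ge2$, their numbers $g_r$ are less than $(h+1)b_h$ and differ by at most $b_h$.

So a level is described by its smallest $g_r$ and a multiset of at most $2^h$ offsets from $\{0,\ldots,b_h\}$. The number of descriptions is at most

$$(h+1)\,b_h\binom{2^h+b_h+1}{2^h}.$$

The product of the factors $(h+1)b_h$ over all levels is $2^{O(\kappa^2)}\le2^{O(K)}$. For the binomial coefficients put $d=|h-\kappa|$ and use $\binom ac\le(ea/c)^c$.

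- If $h\le\kappa$, take $c=2^h=K2^{-d}$. Then $a/c=O(2^{5d/2})$.
- If $h>\kappa$, take $c=b_h+1\le3K2^{-d/2}$. Then $a/c=O(2^{3d/2})$.

In both cases the logarithm of the coefficient is $O(K(d+1)2^{-d/2})$. These bounds sum to $O(K)$. ∎

### C. The linear program and its rounding

Given a candidate profile for each part, we solve

$$\min\ \sum_{a}\sum_{j}w_{a,j}\sum_{i,l}lu_i\,y^{a,j}_{i,l}\tag{5}$$

subject to the following linear conditions:

- each $x^a\in[0,1]^M$ fits the profile chosen for $J_a$;
- $\sum_a x^a_i\le1$ for every machine $i$;
- for all $a$ and $1\le j\le|J_a|$, the vector $y^{a,j}$ is a selection of size $j$ from $x^a$ that uses only layers $l\le n$.

To round a fractional set $x=x^a$, lay out the machines in order along $(0,\sum_ix_i]$. Machine $i$ occupies a left-open interval of length $x_i$. Let $\tilde u(z)$ be the period of the machine at position $z$. *Group* $r$ is the portion of the layout inside $(r-1,r]$, and it is *full* if it has length 1. By (4), the groups $1,\ldots,R$ are full, and

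$$\alpha_r\le\tilde u(z)\le\beta_r\ \text{ on group } r\le R,\qquad \tilde u(z)\ge\alpha_*\ \text{ for } z>R.\tag{6}$$

The lengths of the overlaps form a fractional matching between the machines and the groups of all parts. By the Birkhoff–von Neumann theorem, it can be written in polynomial time as a convex combination of polynomially many matchings.

Regard this combination as a random matching, and let $A'$ be the set of machines matched to the groups of the part. A full group $r$ is always matched to a machine that overlaps it. The expected period of that machine is $\int_{r-1}^r\tilde u$.

**Lemma 5.** *If $x$ fits the profile of a nonempty set $A$, then $\mathbb E\,U_{A'}(j)\le(1+\epsilon)U_x(j)$ for every integer $j\ge1$.*

*Proof.* Consider the greedy selection of size $j$ from $x$, and let $T$ be the largest value it uses. In layer $l$ it takes a prefix $(0,z_l]$ of the layout. Thus

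$$\sum_l z_l=j,\qquad U_x(j)=\sum_l l\int_0^{z_l}\tilde u.$$

Moreover, $l\tilde u(z)\le T$ for $0<z\le z_l$, and $z\le z_l$ whenever $l\tilde u(z)<T$.

Call layer $l$ *broken* if $z_l$ is not an integer. Its prefix then ends inside group $r=\lceil z_l\rceil$. The *level* of the broken layer is $h(r)$ if $r\le R$, and $2\kappa$ otherwise. We claim that

$$\text{every broken layer } l \text{ of level } h \text{ satisfies } l\le16j/2^h.\tag{7}$$

Fix such a layer, and take $r'\le\min\{r-1,R\}$. Put $c=T/\tilde u(r')$. Group $r'$ is selected entirely in layer $l$ and in every layer $l'<c$. It is therefore selected entirely in at least $\max\{1,c-1\}\ge c/2$ layers. By (6) we have $\tilde u(r')\le2\alpha_{r'}$, and so

$$j\ \ge\ \frac T4\sum_{r'\le\min\{r-1,R\}}\frac1{\alpha_{r'}}.$$

There are three cases.

- If $r>R$, then $T\ge l\alpha_*$. Hence $j\ge l(K^2-1)/4\ge l\,2^{2\kappa}/16$.
- If $2\le r\le R$, then $T\ge l\alpha_r\ge l\bar u_r/2$. Since $\alpha_{r'}\le\bar u_{r'}$ and $\rho_r\ge2$, we get $j\ge l(\rho_r-1)/8\ge l\rho_r/16\ge l\,2^h/16$.
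- If $r=1$, then $h=0$ and $T\ge l\alpha_1\ge l\beta_1/2$. So group 1 is selected entirely in all layers $l'<l/2$. Hence $j\ge l/2-1$, and $l\le4j$.

This proves (7). In particular, there are at most $16j/2^h$ broken layers of level $h$.

We now build a selection from $A'$. In layer $l$, take with mass 1 the machines matched to the groups $1,\ldots,\lfloor z_l\rfloor$. If the layer is broken and its level is less than $2\kappa$, also take the machine of group $\lceil z_l\rceil$ with mass $z_l-\lfloor z_l\rfloor$. All these groups are full. Mass is lost only in the broken layers of level $2\kappa$, less than 1 in each. So the selection has size at least $(1-16/K^2)j$.

A group taken with mass 1 has the same expected cost as in the greedy selection. By (6), a partially taken group $r$ of level $h$ in layer $l$ costs at most

$$l(\beta_r-\alpha_r)=l\alpha_r/b_h\le T/b_h$$

more than it does there. By (7) and Lemma 3, the total expected increase is at most

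$$\sum_{h<2\kappa}\frac{16j}{2^h}\cdot\frac T{b_h}\ \le\ \frac{16jT}{K^2}\sum_h2^{-|h-\kappa|/2}\ \le\ \frac{96jT}{K^2}\ \le\ \frac{192}{K^2}\,U_x(j).$$

Finally, apply Lemma 3 to $A'$ with $\lambda=16/K^2$ to restore the lost mass:

$$\mathbb E\,U_{A'}(j)\le\frac{1+192/K^2}{1-32/K^2}\,U_x(j)\le\frac{1+3\epsilon/4}{1-\epsilon/8}\,U_x(j)\le(1+\epsilon)U_x(j).\qquad∎$$

**Theorem 2.** *For $0<\epsilon\le1$, Algorithm 1 is a deterministic $(1+\epsilon)$-approximation algorithm for $Q|G=\textit{complete }k\textit{-partite}|\sum C_j$. Its running time is $2^{O(k/\sqrt\epsilon)}\,m^k\,|I|^{O(1)}$.*

*Proof.* Every matching gives the parts disjoint sets of machines. These sets are nonempty because group 1 is full, so every schedule constructed is feasible.

By Lemma 4, some iteration uses the profiles of an optimal partition in (1). That partition gives a feasible solution of (5) with value $\mathrm{OPT}$. Hence the solution found satisfies $\sum_{a,j}w_{a,j}U_{x^a}(j)\le\mathrm{OPT}$. Since $w_{a,j}\ge0$, Lemma 5 shows that the random matching has expected cost at most $(1+\epsilon)\mathrm{OPT}$. The algorithm tries every matching in the combination, so it finds one that is at least this good.

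There are $(m2^{O(K)})^k$ iterations, each polynomial in $|I|$ and $K$. Since $K=O(1/\sqrt\epsilon)$, the time bound follows. ∎

## IV. A lower bound for approximation schemes

To match Theorem 2, we have to encode $\mu$ equations with a relative gap close to $\mu^{-2}$. For this we use roughly $\mu$ slots in a short range of values, with the blocks roughly $1/\mu$ apart. The periods will be close to fractions whose numerators and denominators are roughly $\sqrt\mu$, since distinct fractions of this kind are well separated. Two such fractions have a small common multiple if they differ in only a few prime factors. We therefore first make all the equations local.

Fix an even integer $D\ge2$ and a sparse balance system with $\mu$ equations. Let $q$ be the least integer with $q^{D-1}\ge6\mu$ and $q\ge q_0$, where $q_0$ is a sufficiently large constant depending on $D$, $d_0$ and $\gamma$. Write $[q]=\{1,\ldots,q\}$.

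### A. Routing the equations

The following is the classical rearrangeability of Beneš networks [15].

**Lemma 6.** *Every permutation $\phi$ of $[q]^D$ is a composition of $2D-1$ permutations that change only the coordinates $D,D-1,\ldots,1,\ldots,D-1,D$, respectively. They can be found in time polynomial in $q^D$.*

*Proof.* We use induction on the dimension, and dimension 1 is trivial. Take two copies of $[q]^{D-1}$. For each $x\in[q]^D$, join the first $D-1$ coordinates of $x$ to those of $\phi(x)$. This bipartite multigraph is $q$-regular, so it has a proper edge colouring with $q$ colours.

First replace the last coordinate of each $x$ by the colour of its edge. Each colour defines a permutation of $[q]^{D-1}$, and we perform all of these in parallel by induction. Finally, correct the last coordinate. ∎

Give the variables distinct codes in $[q]^{D-1}$, and do the same for the equations. Consider an incidence $(v,e)$, where $e$ is the $o$-th equation containing $v$ and $v$ is the $o'$-th variable of $e$. Put

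$$x^0=(1,\mathrm{code}(v)),\qquad x^1=(o,\mathrm{code}(v)),\qquad x^{2D}=(o',\mathrm{code}(e)).$$

The points $x^1$ of different incidences are distinct, and so are their points $x^{2D}$. Extend the map $x^1\mapsto x^{2D}$ to a permutation and apply Lemma 6. Each incidence gets a *route* $x^0,x^1,\ldots,x^{2D}$ in which $x^{t-1}$ and $x^t$ agree outside one coordinate $c_t$. The coordinate $c_t$ is the same for all routes, and $c_1=1$. For each $t\ge1$, different routes have different points $x^t$.

The pairs $(t,x^t)$ that occur on routes are called *nodes*. The node with $t=0$ is shared by all routes of a variable and represents that variable. We define two kinds of *tests*:

- each pair of consecutive nodes of a route;
- for each equation $e$, the set of the last nodes of the routes of its incidences.

There are at most $6(2D+1)\mu$ nodes and at most $(12D+1)\mu$ tests. Each test belongs to exactly one equation. A labelling of the nodes by $\pm1$ *passes* a test if the labels in the test sum to zero.

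If the pairs along a route all pass, its two ends have the same label, because $2D$ is even. Hence a solution of the system extends to a labelling that passes all tests. Conversely, any labelling induces an assignment of the variables, and each equation violated by this assignment has a failed test of its own.

### B. Nodes as fractions

Put $c_0=c_{2D+1}=1$. The *tag* of a node $(t,x)$ is the triple $(t,x_{c_t},x_{c_{t+1}})$. Every test has a coordinate $c$, its *direction*, such that its nodes agree outside $c$ and each of their tags records the $c$-th coordinate. The direction is $c_t$ for a pair of nodes at steps $t-1$ and $t$, and it is 1 for a test of the second kind.

Assign the $Dq$ smallest primes above $q$ to the pairs $(c,y)\in[D]\times[q]$, and call them $\pi(c,y)$. Assign the next $(2D+1)q^2$ primes to the possible tags. By Chebyshev's bounds and the choice of $q_0$, the former primes are at most $q^{1+1/D}$ and the latter are at most $q^3$. For a node $\omega=(t,x)$ define

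$$P_\omega=\pi(\text{tag of }\omega)\prod_{c\le D/2}\pi(c,x_c),\qquad Q_\omega=\prod_{c>D/2}\pi(c,x_c),\qquad r_\omega=\frac{P_\omega}{Q_\omega}.$$

For a test $C$ define

$$\tau_C=\frac{\operatorname{lcm}\{P_\omega:\omega\in C\}}{\gcd\{Q_\omega:\omega\in C\}}.$$

**Lemma 7.** *Let $H=q^{34}$ and $\Delta=q^{-D-1}$. Then:*

1. *$1\le r_\omega\le q^4$ for every node, and $\tau_C\le H$ for every test;*
2. *any two distinct numbers of the form $lr_\omega$, with $l$ an integer, differ by at least $\Delta$;*
3. *$\tau_C$ is an integer multiple of $r_\omega$ if and only if $\omega\in C$.*

*Proof.* Each of the two products over coordinates lies between $q^{D/2}$ and $q^{(D+1)/2}$. This gives the bounds on $r_\omega$. It also gives $Q_\omega Q_{\omega'}\le1/\Delta$, which proves the second claim.

Let $C$ have direction $c$. For $\omega\in C$, the ratio $\tau_C/r_\omega$ is a product of at most five tag primes and at most five primes $\pi(c,\cdot)$. So it is an integer not exceeding $q^{30}$, and $\tau_C\le H$.

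Now let $\omega$ be any node for which $\tau_C/r_\omega$ is an integer. Numerators and denominators use disjoint sets of primes. Hence $P_\omega$ divides the least common multiple above, and the greatest common divisor above divides $Q_\omega$. It follows that $\omega$ agrees with the nodes of $C$ outside coordinate $c$, and that it has the same tag as some $\omega'\in C$. This tag determines the step $t$ and the $c$-th coordinate. Therefore $\omega=\omega'$. ∎

### C. The machines and the jobs

**Lemma 8.** *For fixed $D$, one can construct in polynomial time an instance with two identical parts, whose speeds and lengths are polynomially bounded integers, such that:*

1. *if the system is satisfiable, then $\mathrm{OPT}=\mathrm{OPT}_0$;*
2. *if every assignment violates at least $\gamma\mu$ equations, then $\mathrm{OPT}>(1+q^{-2D-110})\,\mathrm{OPT}_0$.*

*Proof.* Put $\Lambda=q^{D+40}$ and $\eta=1/(2\Lambda)$. For each node $\omega$ create a machine $\omega^+$ of speed $\lfloor\Lambda/r_\omega\rfloor+2$ and a machine $\omega^-$ of speed $\lfloor\Lambda/r_\omega\rfloor-1$. Then $m\le12(2D+1)\mu\le q^D$.

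Multiply all slot values by $\Lambda$, which does not change ratios of costs. The slot $(\omega^\pm,l)$ then has value $lr_\omega/(1\pm\zeta)$ for some $\zeta$ with $1/\Lambda\le\zeta\le2q^4/\Lambda\le1/2$. Call $lr_\omega$ its *ideal value*. The slots of $\omega^+$ lie below their ideal values, and those of $\omega^-$ lie above them.

If the ideal value is at most $4H$, its distance from the true value is at least $\eta$ and at most $16Hq^4/\Lambda\le\Delta/4$. If the ideal value exceeds $4H$, the true value exceeds $2H$.

Each test $C$ has two *checkpoints*, $\tau_C-\Delta/2$ and $\tau_C$. Lemma 7 and the estimates above give three facts.

- No slot value is at distance less than $\eta$ from a checkpoint.
- The slots below $\tau_C-\Delta/2$ are those with ideal value less than $\tau_C$. They come in pairs $(\omega^+,l),(\omega^-,l)$.
- Between the two checkpoints of $C$ there is one slot of $\omega^+$ for each $\omega\in C$, and no other slot.

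In particular, $j_\theta=N_M(\theta)/2$ is an integer for each checkpoint $\theta$. Since $r_\omega\ge1$, we have $2j_\theta\le mH$.

Let $\Theta$ be the set of checkpoints. Each part consists of jobs of lengths

$$p_j=|\{\theta\in\Theta:\ j_\theta\ge j\}|,\qquad j=1,\ldots,\max_\theta j_\theta.$$

The number of jobs and all the numbers in the instance are polynomial in $\mu$. Here $w_j$ counts the checkpoints with $j_\theta=j$. So the cost of a partition $(A,B)$ exceeds $\mathrm{OPT}_0$ by

$$\sum_{\theta\in\Theta}\big(U_A(j_\theta)+U_B(j_\theta)-U_M(2j_\theta)\big).\tag{8}$$

Moreover,

$$\mathrm{OPT}_0=\sum_{\theta\in\Theta}U_M(2j_\theta)\le|\Theta|\,mH^2\le(24D+2)\,\mu\,q^{D+68}.\tag{9}$$

Suppose that the system is satisfiable, and take a labelling that passes all tests. Put $\omega^+$ in $A$ if the label of $\omega$ is 1 and in $B$ otherwise, and put $\omega^-$ in the other set. Then $N_A=N_B$ at every checkpoint, so (8) vanishes by Lemma 1.

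In the second case, take any partition $(A,B)$, and label $\omega$ by 1 exactly when $\omega^+\in A$. At least $\gamma\mu$ tests fail. For a failed test, $N_A-N_B$ has different values at its two checkpoints, so it is nonzero at one of them. By Lemma 1, the sum (8) is at least $2\eta\gamma\mu=\gamma\mu\,q^{-D-40}$. Dividing by (9), we obtain a relative excess of at least

$$\frac{\gamma}{24D+2}\,q^{-2D-108}>q^{-2D-110}.\qquad∎$$

**Theorem 3.** *Fix $k\ge2$. Unless $\mathsf P=\mathsf{NP}$, the problem $Q|G=\textit{complete }k\textit{-partite}|\sum C_j$ has no FPTAS. Under ETH, for no $\delta>0$ does it have a deterministic approximation scheme with running time $2^{O(\epsilon^{-1/2+\delta})}|I|^{O(1)}$. For $k=2$, both statements hold even if the parts are identical and all speeds and lengths are integers written in unary.*

*Proof.* First let $k=2$. Given a formula $\varphi$, apply Lemmas 2 and 8, and put $\epsilon=q^{-2D-110}$. A $(1+\epsilon)$-approximate schedule has cost at most $(1+\epsilon)\mathrm{OPT}_0$ if and only if $\varphi$ is satisfiable. The value $\mathrm{OPT}_0$ is computable from (2). For fixed $D$, both $|I|$ and $1/\epsilon$ are polynomial in $|\varphi|$, so an FPTAS would give $\mathsf P=\mathsf{NP}$.

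For the second statement we may assume that $\delta<1/2$. Choose an even $D$ so large that

$$\xi:=(1-2\delta)\,\frac{D+55}{D-1}<1.$$

Since $q^{D-1}=O(\mu)$ and $\mu\le|\varphi|\log^{O(1)}|\varphi|$, we have

$$\epsilon^{-1/2+\delta}=q^{(D+55)(1-2\delta)}=O(\mu^{\xi})=o(|\varphi|).$$

The assumed scheme would thus decide 3-SAT in time $2^{o(|\varphi|)}$, contradicting ETH.

Now let $k>2$. Let $W$ be the unscaled value of $\mathrm{OPT}_0$ in the instance above, and let $s_{\max}$ be its largest speed. Add $k-2$ parts, each consisting of one job of length $p=\lceil kWs_{\max}\rceil$, and add $k-2$ machines of speed $p/W$.

If $\varphi$ is satisfiable, the new optimum is at most $(k-1)W$. Suppose that it is not. A schedule that runs a new job on an old machine costs at least $kW$. In any other schedule the new jobs occupy all the new machines, so the cost exceeds $(k-2)W+(1+\epsilon)W$. Both arguments therefore apply with $\epsilon/(k-1)$ in place of $\epsilon$. ∎
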